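# Faster Evaluation Can Hurt in Time-varying Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the time-varying Gaussian process bandit, the objective drifts while it is being evaluated, so the difficulty depends on the sequence of evaluation times. Regret bounds based on the information gain improve whenever evaluations become shorter. We show that the optimal regret need not, and we determine how large the failure can be. Normalize the optimal Bayesian regret to $[0,1]$. Shortening a constant evaluation time, or removing the drift altogether, raises a regret of $r$ to at most $O(\sqrt r)$. This square root is attained, up to a constant factor, for squared exponential and Matérn kernels on high-dimensional convex domains. In particular, a time-invariant problem can be polynomially harder than its time-varying version. For non-constant evaluation times, no such comparison survives. When evaluations come in periodic bursts, a speed-up by a factor $\alpha>1$ is always harmless in the long run if and only if $\alpha$ is an integer. Every other factor can turn an arbitrarily small regret into a constant one.

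## 1 Introduction

Suppose that an agent repeatedly evaluates an unknown function that changes while the evaluations are carried out. Bogunovic et al. [7] modeled this function by a Gaussian process (GP) whose correlation decays exponentially in time. Imamura et al. [13] let the $i$-th evaluation take its own time $t_i$, and argued that the pattern of the sequence $(t_i)$ governs the difficulty of the problem. For the squared exponential kernel, total time $T$ and forgetting rate $\epsilon$, their regret bound is $\tilde O(n^{4/5}(\epsilon T)^{1/5})$ for the *uniform* sequence, in its main regime. It is $\tilde O(\sqrt n)$, the time-invariant rate, for the *extremely biased* sequence, in which one evaluation takes all the time.

However, these statements compare upper bounds rather than the problems themselves, and they leave a basic question open.

> If every evaluation becomes shorter, can the best achievable regret become larger, and by how much?

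One expects that it cannot. Shorter evaluations leave past data fresher, and the expected value of the benchmark does not depend on the sequence. Indeed, the maximum information gain and the optimal regret of the last round are both monotone in every $t_i$. But the agent cannot recover a slower sequence by waiting, because each evaluation begins when the previous one ends and every evaluation counts.

We show that the optimal cumulative regret is not monotone. Drift moves the maximizer, and an agent that follows it can collect information that would be expensive in a function standing still. This information may be useful after one particular delay and at no other.

**Related Work:** For the squared exponential kernel and unit evaluation times, the upper bound on the regret per round was improved from $\tilde O(\epsilon^{1/6})$ [7] to $\tilde O(\epsilon^{1/5})$ [13], and recently to $\tilde O(\epsilon^{1/4})$ by Mandl and Kekkonen [15]. All three analyses pass through the maximum information gain [16], so they cannot detect the effect studied here. Bardou and Thiran bounded the regret when the response time grows with the data set [2], and proved linear lower bounds at every sampling frequency [3]. They also noted that refining the sampling grid by an integer factor cannot increase the prediction error [3]. The easy half of our Theorem 6 is the analogue for regret. We know of no earlier dimension-free comparison between the optimal regrets of two sequences, and of no example in this model where the faster sequence is harder.

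Regret can decrease with drift when the benchmark itself becomes weaker, as in [14]. Our benchmark stays the same, so the slower agent really earns more. That variation in observed contexts can provide free exploration is known [4, 9]. Here there are no contexts, and the action set is fixed.

Our proofs use several familiar ideas: garbling of experiments [5], actions that are informative but costly [10], screening followed by refinement [11], and accounting for measurement energy in adaptive sensing [1].

**Contributions:** In Section 3, we give an algorithm that emulates one evaluation time sequence on another, and a domain on which drift is useful. In Section 4, we prove square-root comparison inequalities for every space kernel (Theorem 2) and show that they are sharp up to constants (Theorem 5). The same example makes the uniform sequence polynomially easier than every extremely biased sequence with the same total time. Finally, we prove the integer dichotomy for periodic bursts (Theorem 6), which rules out any such inequality for general sequences.

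## 2 Background

### 2.1 Problem Setting

Let $\mathcal D\subset\mathbb R^d$ be compact. As in the analysis of [13], the sequence $\mathbf t=(t_i)$ of nonnegative evaluation times is fixed and known. Put $\tau_i=t_1+\dots+t_i$. In round $i$, a possibly randomized policy chooses $x_i\in\mathcal D$ from the past data and observes
$$y_i=f(x_i,\tau_i)+z_i,$$
where the $z_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. The regrets are
$$r_i=\max_{x\in\mathcal D}f(x,\tau_i)-f(x_i,\tau_i),\qquad R_n=\sum_{i=1}^n r_i .$$

We use three families of sequences.

- The *uniform* sequence $\mathbf u(t)$ has $t_i=t$. The time-invariant problem is $\mathbf 0=\mathbf u(0)$.
- An *extremely biased* sequence has $t_{n_0}=T$ for one $n_0$ and $t_i=0$ otherwise.
- The *burst* sequence $\mathbf b(M,t)$ has $\tau_i=t\lceil i/M\rceil$. It repeats an extremely biased sequence with period $M$.

### 2.2 Time-varying Gaussian Processes

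The objective is a centered GP with space kernel $k$ and the time kernel $(1-\epsilon)^{|\tau-\tau'|/2}$ of [7, 13], where $0<\epsilon<1$. We choose the unit of time so that
$$\operatorname{Cov}\big(f(x,\tau),f(x',\tau')\big)=k(x,x')\,e^{-|\tau-\tau'|},\qquad \tau,\tau'\in\mathbb R .$$
Thus dividing all evaluation times by a common factor is the same as lowering the forgetting rate.

We assume that $k(x,x)=1$, that $f(\cdot,\tau)$ is continuous, and that $w=\mathbb E\max_{x\in\mathcal D}f(x,0)>0$. The *normalized optimal regret* is
$$\mathcal R_n(\mathbf t)=\inf_{\text{policies}}\frac{\mathbb E R_n}{nw},\qquad \mathcal R_\infty(\mathbf t)=\limsup_{n\to\infty}\mathcal R_n(\mathbf t).$$
A constant policy shows that $\mathcal R_n\le1$. By symmetry of $f$, every policy has $\mathbb E r_i\le 2w$.

We use the standard fact that, given adaptively chosen observations of a Gaussian family, the posterior is the one obtained by treating the realized queries as fixed.

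## 3 Algorithms

### 3.1 Emulating Another Sequence

Let $\pi$ be a policy for a *virtual* problem with observation times $s_1\le\dots\le s_m$. Choose real rounds $i_1<\dots<i_m$ and a number $a_*>0$, and put
$$a_j=a_*e^{s_j-\tau_{i_j}},\qquad b_j=1-a_j^2,\qquad Q_{jl}=b_{\max(j,l)}e^{-|s_j-s_l|}+\sigma^2b_j\mathbf 1\{j=l\}.\tag{1}$$
The following algorithm is defined whenever $Q$ is positive semidefinite.

**Algorithm 1 (Emulation).**

1. Draw an independent centered GP $g$ on $\mathcal D\times[m]$ with covariance $k(x,x')Q_{jl}$.
2. In round $i_j$, query the $j$-th point $\tilde x_j$ requested by $\pi$, and report $\tilde y_j=a_jy_{i_j}+g(\tilde x_j,j)$ to $\pi$.
3. Repeat $\tilde x_j$ until round $i_{j+1}$, or until the end if $j=m$, and discard these extra observations.

### 3.2 Reading Ahead

We now describe a domain on which drift helps. Its parameters are a power of two $\lambda\le2^{-7}$, a large integer $p$, and a weight $\Delta\in[2^{-p},1]$. Set
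$$P=2^p,\quad G=P^8,\quad K=P^{100},\quad N=PGK=P^{109},\quad M=P^{510},\quad \kappa=\sigma\lambda^{-1}P^{-200}.$$
These exponents are not optimized.

Let $\mathcal I=\{\pm1\}^p\times[G]\times[K]$ and $\mathbb R^d=\mathbb R^p\times\mathbb R^{\mathcal I}$, with unit vectors $e_\iota$. We regard coordinate $(v,g,j)$ as entry $j$ in row $g$ of *table* $v$. Let $m_K$ be the expected maximum of $K$ independent standard normal variables. Let $H\in\{\pm1\}^{[N]\times\mathcal I}$ be a Hadamard matrix, so $H^\top H=NI$. Write $\operatorname{dist}$ for the Hamming distance on $\{\pm1\}^p$ divided by $p$, and put
$$\delta(s)=\frac{\arccos(e^{-s})}{\pi},\qquad \Lambda(u)=\{v:|\operatorname{dist}(u,v)-\delta(1)|\le\lambda\}.$$

For $u\in\{\pm1\}^p$, $\mathbf j\in[K]^G$ and $l\in[N]$, define the *base points* and *broad probes*
$$x(u,\mathbf j)=\frac{(u,0)}p+\frac{\Delta}{Gm_K}\sum_{g=1}^Ge_{(u,g,j_g)},\qquad q(u,l)=P^{-55}\sum_{\iota=(v,g,j):\,v\in\Lambda(u)}H_{l\iota}\,e_\iota .$$
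The *narrow probes* are $P^{-4}e_\iota$, for all $d$ coordinates $\iota$. The domain is the polytope
$$\mathcal D=\kappa\mathcal X,\qquad \mathcal X=\operatorname{conv}\big(\{x(u,\mathbf j)\pm q(u,l)\}\cup\{\pm P^{-4}e_\iota\}\big).\tag{2}$$

On this small domain a smooth $f$ is nearly affine. A good query takes $u$ to be the sign pattern of the first $p$ gradient coordinates, and picks the largest entry in each row of table $u$. Narrow probes can check a shortlist of entries, but they are too weak to search whole rows. Broad probes produce shortlists almost for free, but only for tables at distance about $\delta(1)$ from the current one. These include the table that will be needed one time unit later.

The algorithm below is for $\mathbf u(1/M)$ and $\mathbf b(M,1)$. It uses three operations.

- A *pair* $(x,q)$ queries $\kappa(x+q)$ and $\kappa(x-q)$ in consecutive rounds $i,i+1$. Its output is $(y_i-y_{i+1})/(2\kappa)$.
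- A *slot* for coordinate $\iota$ consists of $P^{409}/4$ pairs $(0,P^{-4}e_\iota)$. Its estimate is $P^4$ times the mean output.
- A *sweep* at $(u,\mathbf j)$ consists of the pairs $(x(u,\mathbf j),q(u,l))$ for $l=1,\dots,N$, with outputs $o_l$. It gives each $\iota\in\mathcal I$ the *score* $P^{55}N^{-1}\sum_lH_{l\iota}o_l$.

Divide the rounds into *blocks* of length $M/P$. The first $M/P^2$ rounds of a block form $2P^{99}$ slots, and the rest form sweeps.

A block with first round $i_0>2M$ has a *source* consisting of $\lambda P$ earlier blocks. For $\mathbf u(1/M)$, the source is the $\lambda M$ rounds just before round $i_0-M$. For $\mathbf b(M,1)$, it is the first $\lambda M$ rounds of the previous burst. In both cases, every source round precedes round $i_0$ by a time in $[1,1+\lambda]$.

**Algorithm 2 (Reading ahead).** In each block:

1. Estimate the first $p$ coordinates with one slot each. Let $u$ be the vector of their signs.
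2. During the first $2M$ rounds, set $\mathbf j=(1,\dots,1)$. Afterwards, let $\hat Z_\iota$ be the mean score of $\iota$ over the source. For each $g$, shortlist the $P^{91}$ indices $j$ with the largest $\hat Z_{(u,g,j)}$. Estimate these entries with one slot each, and let $j_g$ have the largest estimate.
3. Query $0$ in unused slots, then perform all sweeps of the block at $(u,\mathbf j)$.

## 4 Theoretical Analysis

We first bound the harm that faster evaluation can do. The starting point is an exact formula for the reward of Algorithm 1.

**Lemma 1.** *Suppose that $Q\succeq0$, and let $v_j$ be the expected reward of $\pi$ in round $j$ of the virtual problem. Then, for all $\tau\ge\tau_{i_j}$,*
$$\mathbb Ef(\tilde x_j,\tau)=a_je^{-(\tau-\tau_{i_j})}\,v_j .$$

**Theorem 2.** *The following hold for every domain, space kernel and horizon $n$.*

*(I) The optimal last-round regret $\inf\mathbb Er_n$ and the maximum information gain*
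$$\max_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\sigma^{-2}\big(k(x_i,x_l)e^{-|\tau_i-\tau_l|}\big)_{i,l}\Big)$$
*are nondecreasing in each $t_i$.*

*(II) For every sequence $\mathbf t$,*
$$\mathcal R_n(\mathbf 0)\le2\sqrt{\mathcal R_n(\mathbf t)} .$$

*(III) For $0\le t\le t'$,*
$$\mathcal R_n(\mathbf u(t))\le(4+3/\sigma)\sqrt{\mathcal R_n(\mathbf u(t'))} .$$

Both results are proved in Appendix A. Part (I) might suggest that the square roots are artifacts of the proof. They are necessary for every kernel of the following kind.

**Assumption 1.** The space kernel is $k(x,x')=\int e^{-z\|x-x'\|^2/2}\mu(dz)$ for a probability measure $\mu$ on $(0,\infty)$ with finite second moment. By rescaling space, we take $\int z\,\mu(dz)=1$.

This covers the squared exponential kernel, where $\mu$ is a point mass. It also covers the Matérn kernels with $\nu>2$, where $\mu$ is inverse gamma with shape $\nu$.

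The next two lemmas concern the domain (2) under Assumption 1. The positive constants $c,C$, and the threshold for "large $p$", depend only on $\mu$, $\sigma$ and $\lambda$.

**Lemma 3.** *For large $p$, $n\ge M$ and $\mathbf t\in\{\mathbf u(1/M),\mathbf b(M,1)\}$, Algorithm 2 gives*
$$\mathcal R_n(\mathbf t)\le C\Delta M/n+CP^{-c}.$$

**Lemma 4.** *Suppose that $\mathbf t$ satisfies:*

*(a) $|\delta(\tau_i-\tau_l)-\delta(1)|\ge4\lambda$ for all $l<i\le n$;*

*(b) every closed time interval of length $6$ contains at most $M/(\lambda\Delta)$ of the $n$ rounds.*

*Then, for large $p$,*
$$\mathcal R_n(\mathbf t)\ge c\Delta-CP^{-c}.$$

The proofs are in Appendix B. Condition (a) says that no two evaluations are about one time unit apart. Two choices of $\Delta$ give our main results, which are proved in Appendix C.

**Theorem 5.** *Under Assumption 1, there are $c,C>0$, depending only on $\mu$ and $\sigma$, with the following property. For every integer $T\ge2$, there are $d,n\le T^C$ and a convex polytope $\mathcal D\subset\mathbb R^d$ such that:*

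*(I) The uniform sequence with total time $T$ has $\mathcal R_n(\mathbf u(T/n))\le C/T^2$.*

*(II) Every extremely biased sequence with total time $T$ has $\mathcal R_n\ge c/T$. So does every sequence with total time at most $1/2$, including $\mathbf 0$.*

Thus parts (II) and (III) of Theorem 2 are sharp up to constants. The two regrets in Theorem 5 differ by a factor of order at least $T\ge n^{1/C}$, in the direction opposite to the bounds of [13]. There is no contradiction, since the constants in those bounds depend on the domain.

**Theorem 6.** *Let $\alpha>1$.*

*(I) If $\alpha$ is an integer, then for every domain, space kernel, $M$ and $t$,*
$$\mathcal R_\infty(\mathbf b(M,t/\alpha))\le\mathcal R_\infty(\mathbf b(M,t)).$$

*(II) If $\alpha$ is not an integer and Assumption 1 holds, there are $c,C>0$, depending only on $\mu,\sigma,\alpha$, with the following property. For every $\varepsilon\in(0,1/2]$, there are $d,M\le\varepsilon^{-C}$ and a convex polytope $\mathcal D\subset\mathbb R^d$ such that, for all $n\ge\varepsilon^{-C}$,*
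$$\mathcal R_n(\mathbf b(M,1))\le\varepsilon\qquad\text{and}\qquad\mathcal R_n(\mathbf b(M,1/\alpha))\ge c .$$

Hence no function $\Phi$ with $\Phi(0+)=0$ can give $\mathcal R_n(\mathbf t)\le\Phi(\mathcal R_n(\mathbf t'))$ for all domains and all coordinatewise ordered $\mathbf t\le\mathbf t'$. For constant evaluation times, Theorem 2 provides such a function. Moreover, the loss in Theorem 6 persists at all long horizons, and it can be caused by a speed-up of one percent.

## 5 Conclusion

We compared evaluation time sequences through their optimal regret. For constant evaluation times, monotonicity holds up to a square root and no better. For non-constant times it can fail completely, and for periodic bursts the integer speed-ups are the only ones that are always safe.

Our examples use specially designed domains whose dimension is a large power of the desired gap. We do not claim that the effect is large on a fixed low-dimensional cube. It remains open whether the gap can be unbounded in a fixed dimension for the kernels of Assumption 1.

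## A Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** By (1), for $l\le j$,
$$a_le^{-(\tau_{i_j}-\tau_{i_l})}=a_je^{-(s_j-s_l)} .$$
Hence, for fixed query points and $l\le j$,
$$\operatorname{Cov}(\tilde y_j,\tilde y_l)=(a_j^2+b_j)\big(k(\tilde x_j,\tilde x_l)e^{-(s_j-s_l)}+\sigma^2\mathbf 1\{j=l\}\big).$$
Since $a_j^2+b_j=1$, this is the covariance in the virtual problem. The successive conditional laws of the observations therefore agree, and the history seen by $\pi$ has its virtual law.

For $l<j$ and $\tau\ge\tau_{i_j}$, we also have
$$\operatorname{Cov}(f(x,\tau),\tilde y_l)=a_je^{-(\tau-\tau_{i_j})}\,k(x,\tilde x_l)e^{-(s_j-s_l)}.$$
So, given the history seen by $\pi$ before its round $j$, the posterior mean of $f(x,\tau)$ is $a_je^{-(\tau-\tau_{i_j})}$ times the virtual posterior mean at $(x,s_j)$. Put $x=\tilde x_j$ and take expectations. ∎

To verify $Q\succeq0$, fix $c\in\mathbb R^m$. Put $Z_j=\sum_{l\le j}c_le^{-(s_j-s_l)}$ and $\rho_j=e^{-(s_j-s_{j-1})}$, so that $Z_j=\rho_jZ_{j-1}+c_j$. For any $b\in\mathbb R^m$, with $Z_0=0$ and $b_{m+1}=0$,
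$$B(b):=\sum_{j,l}c_jc_lb_{\max(j,l)}e^{-|s_j-s_l|}=\sum_jb_j(c_j^2+2\rho_jc_jZ_{j-1})=\sum_j(b_j-\rho_{j+1}^2b_{j+1})Z_j^2.\tag{3}$$
In particular, $B(b)\ge0$ if $b$ is nonnegative and nonincreasing.

**Proof of Theorem 2 (I).** Let $\mathbf t\le\mathbf t'$. Emulate a policy for $\mathbf t'$ with $i_j=j$ and $a_n=1$. Since $s_j-\tau_j$ is nondecreasing, $b$ is nonnegative and nonincreasing, so $Q\succeq0$. By Lemma 1, the expected reward in round $n$ is unchanged.

The matrix in the information gain for $\mathbf t'$ is the entrywise product of the matrix for $\mathbf t$ and the time correlation matrix $J$ of $\mathbf t'-\mathbf t$. Oppenheim's inequality [12] states that $\det(A\circ J)\ge\det A\prod_iJ_{ii}$ for $A,J\succeq0$. This gives the second claim. ∎

In the remaining parts, write $q_j=1-v_j/w\ge0$ for the normalized regrets of the virtual policy, and $r=n^{-1}\sum_{j\le n}q_j$.

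**Proof of Theorem 2 (II).** Take a policy for $\mathbf t$ and fix $j$. In the time-invariant problem, emulate its first $j$ rounds as in (I), with $a_j=1$, and then repeat $\tilde x_j$. This gives
$$\mathcal R_n(\mathbf 0)\le2(j-1)/n+q_j.$$
Therefore
$$r\ge\frac1n\sum_{j=1}^n\Big(\mathcal R_n(\mathbf 0)-\frac{2(j-1)}n\Big)_+\ge\int_0^1(\mathcal R_n(\mathbf 0)-2z)_+\,dz=\frac{\mathcal R_n(\mathbf 0)^2}4 .$$
Take the infimum over policies. ∎

**Proof of Theorem 2 (III).** We may assume $h:=t'>0$. Take a policy for $\mathbf u(h)$ with $(4+3/\sigma)\sqrt r<1$, since otherwise there is nothing to prove. The innovation of $f$ during an evaluation is independent of the query, so $v_j\le e^{-h}w$. Hence $1-e^{-h}\le r<1/16$, which gives
$$h\le2r\le\sqrt r,\qquad \beta:=2\sqrt h/\sigma\le3\sqrt r/\sigma<1 .$$

Fix $j_0\le n$. Assign to real round $i$ the virtual round
$$j(i)=i\quad(i\le j_0),\qquad j(i)=j_0+\lfloor(i-j_0)t/h\rfloor\quad(i\ge j_0).$$
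Its increments are $0$ or $1$. Let $i_j$ be the first round assigned to $j$, and choose $a_*$ so that $a_{j_0}=\sqrt{1-\beta}$. Then $a_j=\sqrt{1-\beta}\,e^{-d_j}$, where
$$d_j=(i_j-j_0)t-(j-j_0)h .$$
We have $d_j=(j_0-j)(h-t)$ for $j\le j_0$, and $d_j\in[0,h)$ for $j>j_0$.

Thus $b=\beta\mathbf 1+b'+b''$. Here $b'$ is supported on $j<j_0$ and is nonnegative and nonincreasing, while $b''$ is supported on $j>j_0$ and has entries in $[0,2h]$. Apply the last expression in (3) to $\beta\mathbf 1$ and $b'$, and the middle one to $b''$. Since $1-e^{-2h}\ge h$,
$$c^\top Qc\ge\beta h\|Z\|^2-4h\|c\|\|Z\|+\sigma^2\beta\|c\|^2\ge0 .$$
The last inequality holds because $2\beta\sigma\sqrt h=4h$.

By Lemma 1, the expected reward in round $i\ge j_0$ is $v_{j(i)}$ times
$$\sqrt{1-\beta}\,\exp\big(-(i-j_0)t+(j(i)-j_0)h\big)\in[1-\beta-h,\,1].$$
Setting $q_j=0$ for $j>n$, we obtain
$$n\mathcal R_n(\mathbf u(t))\le2(j_0-1)+n(\beta+h)+\sum_{l=0}^{n-1}q_{j_0+\lfloor lt/h\rfloor}.$$
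Average over $j_0\in\{1,\dots,\lceil n\sqrt r\rceil\}$. Each term of the last sum has average at most $nr/(n\sqrt r)=\sqrt r$. Hence
$$\mathcal R_n(\mathbf u(t))\le3\sqrt r+\beta+h\le(4+3/\sigma)\sqrt r. \qquad∎$$

## B Proof of Lemmas 3 and 4

Throughout, $p$ is large. The symbol $\varepsilon_p$ denotes a quantity of absolute value at most $CP^{-c}$, which may change between occurrences. It is uniform in $\Delta$, the round and the policy. Put $L=\sqrt{2\ln K}$.

We use the following standard facts [6, 8].

- The maximum of $K$ independent standard normal variables has variance at most $1$. It falls below $m_K-z$ with probability at most $e^{-z^2/2}$, and $m_K/L\to1$.
- The largest absolute value among $m$ centered normal variables of variance at most $v$ has $L^2$ norm at most $C\sqrt{v\ln(2m)}$.
- (Sudakov–Fernique.) If one centered GP has smaller $L^2$ increments than another, its expected supremum is smaller.

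### B.1 Linearization

Regard $f$ as defined on $\mathbb R^d\times\mathbb R$. Let
$$\theta(\tau)=(\xi(\tau),\eta(\tau))\in\mathbb R^p\times\mathbb R^{\mathcal I}$$
be the mean-square gradient of $f(\cdot,\tau)$ at $0$. Its coordinates are independent GPs with covariance $e^{-|\tau-\tau'|}$, and they are independent of $f(0,\cdot)$. The set $\mathcal X$ lies in the unit ball. Write
$$f(\kappa x,\tau)=f(0,\tau)+\kappa\langle\theta(\tau),x\rangle+\kappa\psi(x,\tau),\qquad\Psi(\tau)=\sup_{\|x\|\le1}|\psi(x,\tau)| .$$

Second derivatives of $f$ along unit vectors have variance at most $3\int z^2\mu(dz)$. Integrating along segments gives $\|\psi(x,\tau)-\psi(x',\tau)\|_{L^2}\le C\kappa\|x-x'\|$ on the unit ball. Since $\psi(0,\tau)=0$, the Sudakov–Fernique inequality yields
$$\mathbb E\Psi(\tau)\le C\kappa\sqrt d\le CP^{-145}.\tag{4}$$

There are at most $PN+d$ probes, each of norm at most $P^{-1/2}$. Also, $\mathbb E\|\eta(\tau)\|_\infty^2\le Cp\le Cm_K^2$. Consequently,
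$$\Big\|\max_{\text{probes }q}|\langle\theta(\tau),q\rangle|\Big\|_{L^2}=\varepsilon_p,\qquad\Big\|\sup_{x\in\mathcal X}|\langle\theta(\tau),x\rangle|\Big\|_{L^2}\le C.\tag{5}$$

Define
$$D(\tau)=\max_v\Big|\frac1{Gm_K}\sum_g\max_j\eta_{(v,g,j)}(\tau)-1\Big| .$$
The variance bound above gives $\mathbb ED(\tau)\le P/\sqrt G=P^{-3}$. The maximum of $\langle\theta(\tau),\cdot\rangle$ over base points is within $D(\tau)$ of $\|\xi(\tau)\|_1/p+\Delta$. Therefore
$$w/\kappa=\sqrt{2/\pi}+\Delta+\varepsilon_p.\tag{6}$$

Finally, let $u^*(\tau)=\operatorname{sign}\xi(\tau)$. Two standard normal variables with correlation $e^{-s}$ have opposite signs with probability $\delta(s)$. By Hoeffding's inequality,
$$\Pr\Big(\big|\operatorname{dist}(u^*(\tau),u^*(\tau'))-\delta(|\tau-\tau'|)\big|\ge\lambda/2\Big)=\varepsilon_p.\tag{7}$$

### B.2 Proof of Lemma 3

Since regrets are nonnegative, we may round $n$ up to a multiple of $M$ at the cost of a factor of two. Fix a block, and let $s$ be the time of its first round. For both sequences, consecutive rounds of the block are at most $1/M$ apart, so all its times lie in $[s,s+1/P]$.

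**Step 1: Outputs of pairs.** Consider a pair $(x,q)$ in rounds $i,i+1$. Let $\tau$ be the time of round $i$, or of one of the $2N$ preceding rounds in the same block. The output equals
$$\langle\theta(\tau),q\rangle+\nu_i+\mathrm{err},\qquad\nu_i=\frac{z_i-z_{i+1}+f(0,\tau_i)-f(0,\tau_{i+1})}{2\kappa},\tag{8}$$
where
$$|\mathrm{err}|\le\sum_{l\in\{i,i+1\}}\big(\|\theta(\tau_l)-\theta(\tau)\|+\Psi(\tau_l)\big).$$
This bound does not depend on the queries. By (4), its expectation is at most $C\sqrt{dN/M}+CP^{-145}\le CP^{-145}$.

The $\nu_i$ are jointly Gaussian and independent of $\theta$. The increments of $f(0,\cdot)$ over distinct pairs have variances at most $2/M$ and covariances at most $M^{-2}$ in absolute value. So, for any $m\le M$ distinct pairs and any fixed signs,
$$\operatorname{Var}\Big(\frac1m\sum\pm\nu_i\Big)\le\frac{2\sigma^2+3/M}{4\kappa^2m}\le\frac{\lambda^2P^{400}}m.\tag{9}$$

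**Step 2: Slots.** The estimate from a slot for $\iota$ differs from $\theta_\iota(s)$ by three terms.

- The drift term is at most the maximum of $\|\theta(\tau_i)-\theta(s)\|_\infty$ over the block. This has expectation at most $C\sqrt{p/P}$.
- The noise term has variance at most $1/P$ by (9). Its largest absolute value over the slots has expectation at most $C\sqrt{p/P}$.
- The error terms of all slots have total expectation at most $2P^{99}\cdot P^4\cdot CP^{-145}$.

None of these bounds depends on which coordinates are selected. Thus, with probability $1-\varepsilon_p$, all estimates in the block are accurate to within $P^{-1/4}$. Moreover, $\min_l|\xi_l(s)|>P^{-1/4}$ with probability at least $1-pP^{-1/4}$. Hence, in every block,
$$\Pr(u\ne u^*(s))=\varepsilon_p.\tag{10}$$

**Step 3: Scores.** Suppose the block has a source. A source sweep that starts at time $\tau$ and uses sign vector $u'$ gives $\iota=(v,g,j)$ the score
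$$\mathbf 1\{v\in\Lambda(u')\}\,\eta_\iota(\tau)+\text{noise}+\text{error},$$
by (8) and $H^\top H=NI$. Define $Z_\iota$ as the average of $\eta_\iota(\tau)+\text{noise}$ over the source sweeps.

The vector $Z$ is Gaussian, and $(Z,\eta)$ is independent of $\xi$. The source sweeps contain at least $\lambda M/4$ pairs, so by (9) the noise in $Z_\iota$ has variance at most $4\lambda$. Thus $\operatorname{Var}Z_\iota\le10/9$. Furthermore,
$$Z=\varrho\,\eta(s)+W,\qquad\varrho\ge e^{-1-\lambda}>0.36,$$
where $W$ is independent of $(\eta(s),\xi)$ and has coordinate variances at most $10/9$.

Let $s'$ be the first time of a source block. Then $|\delta(s-s')-\delta(1)|\le\lambda/2$, since $0<\delta'<1/2$ on $[1,\infty)$. By (7) and (10), each source sweep has $u^*(s)\in\Lambda(u')$ with probability $1-\varepsilon_p$. A sweep for which this fails omits a term of size at most $\|\eta(\tau)\|_\infty$. Applying the Cauchy–Schwarz inequality to each sweep and averaging, we get
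$$\mathbb E\max_{g,j}\big|\hat Z_{(u^*(s),g,j)}-Z_{(u^*(s),g,j)}\big|\le\varepsilon_p+CP^{55-145}=\varepsilon_p.\tag{11}$$

**Step 4: Shortlists.** Fix $g$, and suppress the indices $u^*(s)$ and $g$. Let $j^*$ maximize $\eta_j(s)$. With probability $1-\varepsilon_p$, we have $\eta_{j^*}(s)\ge0.98L$ and $W_{j^*}\ge-0.01L$. On this event,
$$Z_{j^*}\ge0.34L\ge L/3+2 .$$
On the other hand, $\Pr(Z_j\ge L/3)\le e^{-L^2/20}=P^{-10}$ for each $j$. By Markov's inequality, at most $P^{91}$ indices have $Z_j\ge L/3$, except with probability $1/P$.

By (11), we may also assume $\max_j|\hat Z_j-Z_j|\le1$. Then every $j$ with $\hat Z_j\ge\hat Z_{j^*}$ has $Z_j\ge L/3$, so $j^*$ is shortlisted. By Step 2, the chosen entry is within $2P^{-1/4}$ of the row maximum with probability $1-\varepsilon_p$.

The Cauchy–Schwarz inequality on the exceptional event gives $\mathbb E\,\eta_{(u,g,j_g)}(s)\ge m_K-\varepsilon_p$ for each $g$. Together with (10), this yields
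$$\mathbb E\langle\theta(s),x(u,\mathbf j)\rangle\ge\sqrt{2/\pi}+\Delta-\varepsilon_p .$$
In the first $2M$ rounds the same bound holds without $\Delta$, by (10) and the independence of $\xi$ and $\eta$.

**Step 5: Regret.** Within the block, $\theta(\tau)-\theta(s)$ is isotropic Gaussian with coordinate variance at most $2/P$. By (4)–(6), each sweep round therefore has expected regret at most $\kappa\varepsilon_p$, or $\kappa(\Delta+\varepsilon_p)$ during the first $2M$ rounds. Slots occupy a fraction $1/P$ of the rounds and cost at most $2w$ per round. Summing and dividing by $nw$ proves the lemma. ∎

### B.3 Proof of Lemma 4

We first show that a coordinate receiving little measurement energy is unlikely to have a large posterior mean.

**Lemma 7.** *Let $\zeta\sim\mathcal N(0,I)$ be observed through $\langle\phi_l,\zeta\rangle$ plus independent standard normal noise, for $l=1,\dots,m$, with $\phi_l$ chosen adaptively. Let $\hat\zeta$ be the final posterior mean, and put $\mathcal E_\iota=\sum_l\phi_{l,\iota}^2$. For $\gamma\in(0,1)$ and $h,h'\ge1$,*
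$$\mathbb E(\hat\zeta_\iota-\gamma h'-h)_+\le e^{-h'^2/2}+e^{-h^2/2}\Pr(\mathcal E_\iota>\gamma^2).$$

*Proof.* The posterior covariance after step $l$ is $\Sigma_l=(I+\sum_{j\le l}\phi_j\phi_j^\top)^{-1}$. Put $V_l=1-(\Sigma_l)_{\iota\iota}$. This is nondecreasing and is determined before the $l$-th observation. Given the past, the $l$-th increment of the posterior mean of $\zeta_\iota$ is $\mathcal N(0,V_l-V_{l-1})$. Since $\Sigma_{\iota\iota}\ge1/(\Sigma^{-1})_{\iota\iota}$, we have $V_m\le\min(1,\mathcal E_\iota)$.

Write $\hat\zeta_\iota=X+Y$, where $X$ collects the increments with $V_l\le\gamma^2$. The exponential martingale gives $\mathbb Ee^{h'X/\gamma}\le e^{h'^2/2}$. As $z_+\le e^{h'z}$, it follows that $\mathbb E(X-\gamma h')_+\le e^{-h'^2/2}$.

Let $l_0$ be the first index with $V_{l_0}>\gamma^2$. If there is none, then $Y=0$. The event $\{l_0=l\}$ is determined before the $l$-th observation, so
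$$\mathbb E\big[e^{hY}\mathbf 1\{l_0=l\}\big]\le e^{h^2/2}\Pr(l_0=l).$$
Summing over $l$ gives $\mathbb E(Y-h)_+\le e^{-h^2/2}\Pr(V_m>\gamma^2)$. Add the two bounds. ∎

Now fix any policy, and put $\bar r_l=\mathbb Er_l/\kappa$. Represent each $x_l/\kappa$ measurably as a convex combination of the generators in (2). This splits it into a base part, a broad part and a narrow part. Let $\omega_l(u)$ be the total weight of generators with sign vector $u$, so that $\sum_u\omega_l(u)\le1$.

**Step 1: Leaving the best sign vector is costly.** The inner product of the base part with $\theta(\tau_l)$ is $\|\xi(\tau_l)\|_1/p-A_l+\Delta S_l$, where
$$A_l\ge\sum_u\omega_l(u)\frac{\|\xi(\tau_l)\|_1-\langle u,\xi(\tau_l)\rangle}p\ge0,\qquad S_l=\frac1{m_K}\sum_{\iota\in\mathcal I}\beta_{l,\iota}\,\eta_\iota(\tau_l).$$
Here $\beta_{l,\iota}\ge0$ and $\sum_j\beta_{l,(v,g,j)}=\omega_l(v)/G$. Any set of tables contributes to $S_l$ at most its total weight plus $D(\tau_l)$. In particular, $S_l\le1+D(\tau_l)$. By (4)–(6),
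$$\bar r_l=\mathbb EA_l+\Delta(1-\mathbb ES_l)+\varepsilon_p.\tag{12}$$

Let $F_l$ be the weight of those $u$ with $\operatorname{dist}(u,u^*(\tau_l))>\lambda$. Each coordinate of $\xi(\tau_l)$ lies in $[-\lambda/4,\lambda/4]$ with probability at most $\lambda/4$. By Hoeffding's inequality, with probability $1-\varepsilon_p$ at most $\lambda p/2$ coordinates do so. On this event $A_l\ge\lambda^2F_l/4$. Hence (12) implies
$$\mathbb EF_l\le C\bar r_l+\varepsilon_p.\tag{13}$$

**Step 2: Reading the relevant tables is costly.** Fix a round $i$, and define
$$s=\tau_i-6,\qquad\mathcal W_i=\{l<i:\tau_l>s\},\qquad V=\{v:\operatorname{dist}(v,u^*(\tau_i))\le\lambda\}.$$
Let $\mathcal I_V=V\times[G]\times[K]$, and put
$$\Omega_l=\sum_u\omega_l(u)\mathbf 1\{\Lambda(u)\cap V\ne\emptyset\}\in[0,1].$$

Suppose that some $u$ within distance $\lambda$ of $u^*(\tau_l)$ has $\Lambda(u)\cap V\ne\emptyset$. Then
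$$|\operatorname{dist}(u^*(\tau_l),u^*(\tau_i))-\delta(1)|\le3\lambda.$$
By condition (a) and (7), this has probability $\varepsilon_p$. Thus $\mathbb E\Omega_l\le\mathbb EF_l+\varepsilon_p$.

Set $\gamma=1/400$ and
$$\mathcal A=\Big\{\sum_{l\in\mathcal W_i}\Omega_l\le\lambda^2\gamma^2M/4\Big\}.$$
By Markov's inequality and (13),
$$\Pr(\mathcal A^c)\le\frac CM\sum_{l\in\mathcal W_i}(\bar r_l+\varepsilon_p).\tag{14}$$

**Step 3: Reduction to a fixed Gaussian vector.** Define the standard Gaussian vector $\zeta$ by
$$\eta(\tau_i)=e^{-6}\eta(s)+\sqrt{1-e^{-12}}\,\zeta .$$
For $l<i$, Gaussian regression gives $\eta(\tau_l)=c_l\zeta+\eta_l^\perp$ with $|c_l|\le1$. The Markov property gives $c_l=0$ for $l\notin\mathcal W_i$.

Next, let $\chi(x)=\int ze^{-z\|x\|^2/2}\mu(dz)\in(0,1]$. Since
$$\operatorname{Cov}(f(x,\tau),\theta(\tau'))=e^{-|\tau-\tau'|}\chi(x)x,$$
the process $f^\perp(x,\tau)=f(x,\tau)-\chi(x)\langle\theta(\tau),x\rangle$ is independent of $\theta$.

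Let $\mathcal G$ be generated by the policy's random seed, $f^\perp$, the whole process $\xi$, the vector $\eta(s)$ and all $\eta_l^\perp$. It determines $V$, and it is independent of $\zeta$ and the observation noise. Given $\mathcal G$, the first $i-1$ observations are equivalent to an experiment as in Lemma 7, with
$$\phi_l=\sigma^{-1}c_l\,\chi(x_l)\,x_l|_{\mathcal I}.$$

Stop this experiment by setting $\phi_l=0$ from the first round at which the running sum in the definition of $\mathcal A$ exceeds its budget. This decision is made before that round's observation. Let $\hat\zeta$ be the posterior mean in the stopped experiment. On $\mathcal A$, it equals $\mathbb E[\zeta\mid\mathcal G,y_1,\dots,y_{i-1}]$.

**Step 4: Counting energy.** For $\iota\in\mathcal I_V$, coordinate $\iota$ of the broad part has absolute value at most $P^{-55}\Omega_l$. Let $x_l'$ be the sum of the base and narrow parts, restricted to $\mathcal I$. It is a convex combination of vectors of norm at most $P^{-4}$, because $\Delta/(m_K\sqrt G)\le P^{-4}$. In the stopped experiment, therefore,
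$$\mathcal E_\iota\le\frac{\gamma^2}2+2\lambda^{-2}P^{-400}\sum_{l\in\mathcal W_i}(x'_{l,\iota})^2\qquad(\iota\in\mathcal I_V).$$

By condition (b) and $\Delta\ge1/P$, we have $|\mathcal W_i|\le P^{511}/\lambda$. So the last term sums over $\iota$ to at most $2\lambda^{-3}P^{103}$. On every outcome, at most $CP^{103}$ coordinates in $\mathcal I_V$ have $\mathcal E_\iota>\gamma^2$.

Apply Lemma 7 conditionally on $\mathcal G$, with $h'=2L$ and $h=0.98L$. This gives
$$\mathbb E\sum_{\iota\in\mathcal I_V}(\hat\zeta_\iota-0.985L)_+\le NK^{-4}+CP^{103}K^{-0.9604}\le CP^7.\tag{15}$$

**Step 5: Regret.** Let $S_i^V$ be the contribution of the tables in $V$ to $S_i$. The event $\mathcal A$ and the weights $\beta_{i,\iota}$ are determined by $\mathcal G$ and $y_1,\dots,y_{i-1}$. The weights sum to at most $1$, and each is at most $1/G=P^{-8}$. The term $e^{-6}\eta(s)$ contributes at most $e^{-6}(1+D(s))$. Conditioning and using (15), we obtain, for large $p$,
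$$\mathbb E[\mathbf 1_{\mathcal A}S_i^V]\le e^{-6}(1+P^{-3})+\frac{0.985L+C/P}{m_K}\le0.99 .$$
It follows that
$$\mathbb ES_i\le0.99+\Pr(\mathcal A^c)+\mathbb EF_i+\varepsilon_p .$$

Substitute this into (12), and use (13), (14) and $\Delta|\mathcal W_i|/M\le1/\lambda$. The result is
$$0.01\,\Delta\le C\bar r_i+\frac{C\Delta}M\sum_{l\in\mathcal W_i}\bar r_l+\varepsilon_p .$$
By condition (b), each $l$ belongs to at most $M/(\lambda\Delta)$ windows $\mathcal W_i$. Averaging over $i$ gives
$$0.01\,\Delta\le\frac Cn\sum_{i=1}^n\bar r_i+\varepsilon_p .$$
The policy was arbitrary, and $w\le2\kappa$ by (6). This proves the lemma. ∎

## C Proof of Theorems 5 and 6

**Proof of Theorem 5.** Use the domain (2) with
$$\lambda=2^{-7},\qquad\Delta=1/T,\qquad n=TM,\qquad p=\lceil C_0\ln T\rceil .$$
Choose the constant $C_0$ so that both lemmas apply, $\Delta\ge1/P$, and their error terms are at most a sufficiently small multiple of $T^{-2}$. Then $d,n\le T^C$. Since $T/n=1/M$, Lemma 3 gives (I).

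For the sequences in (II), every time difference lies in $[0,1/2]\cup[2,\infty)$. The function $\delta$ is increasing, with
$$\delta(1/2)<0.30,\qquad0.37<\delta(1)<0.39,\qquad\delta(2)>0.45 .$$
As $4\lambda=1/32$, condition (a) holds. Condition (b) holds because $n=M/\Delta$. Lemma 4 gives (II). ∎

**Proof of Theorem 6.** (I) Let $n$ be a multiple of $M$. Assign the bursts of $\mathbf b(M,t/\alpha)$ cyclically to $\alpha$ copies of a policy for $\mathbf b(M,t)$, and let each copy see only its own observations. By stationarity, each copy faces exactly the problem for which it was designed. Hence
$$\mathcal R_{\alpha n}(\mathbf b(M,t/\alpha))\le\mathcal R_n(\mathbf b(M,t)).$$
For a general horizon, the fewer than $\alpha M$ remaining rounds cost at most $2w$ each, which does not affect the limit superior.

(II) All time differences in $\mathbf b(M,1/\alpha)$ belong to $\{0,1/\alpha,2/\alpha,\dots\}$. This set has positive distance from $1$, because $\alpha$ is not an integer. Since $\delta$ is strictly increasing, condition (a) holds for a small enough $\lambda$ depending only on $\alpha$.

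Take also $\lambda\le1/(6\alpha+1)$ and $\Delta=1$. An interval of length $6$ contains at most $6\alpha+1$ bursts, so condition (b) holds for every $n$. Lemmas 3 and 4 give, for all $n\ge M$,
$$\mathcal R_n(\mathbf b(M,1))\le CM/n+CP^{-c},\qquad\mathcal R_n(\mathbf b(M,1/\alpha))\ge c-CP^{-c}.$$
Choosing $p=\lceil C_0\ln(1/\varepsilon)\rceil$ with $C_0$ large, and adjusting the constants, finishes the proof. ∎
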